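# Minimum cuts under monotone scores of i.i.d. edge labels: a comparison with random contraction, with the optimal exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected undirected multigraph with $n$ vertices, give its edges independent, identically distributed labels. Score each cut by any function of its multiset of labels that does not decrease when a label is added. The maximum of uniform labels gives Karger's contraction algorithm, their range gives the heuristic of Dai et al., and the sum of nonnegative labels gives a network with random capacities. We prove that, for every such score and every $\delta>0$, each minimum cut has the least score with probability at least $c_\delta q^{2+\delta}$. Here $q$ is the probability that Karger's algorithm returns that cut on the same graph. The exponent 2 cannot be lowered. If there is a least label whose probability is bounded away from zero, the bound improves to $q\exp(-O(\sqrt{\ln(e/q)}))$. For the range of uniform labels we obtain the optimal worst-case bound $\Omega(n^{-2})$. We also show that inspecting all the critical cuts of a minimum range computation beats Karger's algorithm by a factor $\Omega(\ln(e/q))$ on every graph.

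## 1. Introduction

This paper analyses a large class of randomized heuristics for the minimum cut problem. We show that on every graph, the success probability of each of them is at least roughly the square of that of random contraction.

Let $G=(V,E)$ be a connected undirected multigraph with $n\ge3$ vertices. A *cut* is the set of edges joining the two parts of a bipartition of $V$. Let $\lambda$ be the edge connectivity of $G$, and fix a cut $C_0$ with $\lambda$ edges. Give the edges independent *labels* from a common distribution on an arbitrary space. A *score* is a measurable real function $f$ of finite multisets of labels such that $f(M)\le f(M')$ whenever $M\subseteq M'$. The score of a cut is that of its labels. We study

$$p=\Pr\{\text{no cut has a smaller score than }C_0\}.$$

Examples of scores are the maximum and the range of real labels, the sum of nonnegative labels, the number of distinct labels, and the rank of a set of vectors. If the labels are uniform in $[0,1]$ and the score is the maximum, the cut of least score is the output of Karger's contraction algorithm [11, 12]. We write $q$ for the value of $p$ in this case. Karger proved that $q\ge 2/(n(n-1))$.

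His analysis has been refined for network reliability [8] and for $k$-cuts [7], and carried over to polymatroids [2] and to shortest cycles [6]. These results concern processes that contract or delete elements one at a time. A general score has no such process behind it.

Dai, Imai, Iwano, Katoh, Ohtsuka and Yoshimura [4] proposed the range of uniform labels as a score, because a minimum range cut can be found quickly [13]. They computed the distribution of the range of one cut, but could not compare a minimum cut with all its exponentially many competitors. They observed that Karger's cut is among the *upper-critical cuts* generated by the algorithm of [13], so that inspecting all of these succeeds with probability at least $q$. They asked whether their approach is provably better than Karger's, and whether $\Omega(n^{-2})$ can be improved on random graphs. We know of no earlier bound on $p$ for general scores.

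Our main result (Theorem 11) is that for every $\delta>0$,

$$p\ \ge\ c_\delta\,q^{2+\delta},$$

where $c_\delta>0$ is independent of the graph, the minimum cut, the label distribution and the score. In particular $p\ge n^{-4-o(1)}$. Thus monotonicity alone makes any such heuristic succeed in polynomially many trials. The exponent 2 of $q$ is best possible, even for sums of capacities in $[1,2]$, and the bound $\Omega(n^{-2})$ fails for some scores (Theorem 12). If there is a least label of probability at least $\beta>0$, the square disappears (Theorem 10):

$$p\ \ge\ q\exp\bigl(-O_\beta(\sqrt{\ln(e/q)})\bigr).$$

Second, we answer the two questions of [4] mentioned above. For the range of uniform labels, $p=\Omega(n^{-2})$ and $p=\Omega(q/\ln^4(e/q))$ (Theorem 13). Inspecting all upper-critical cuts finds $C_0$ with probability $\Omega(q\ln(e/q))$. For even $\lambda$, the worst-case probability that the interval spanned by the labels of $C_0$ contains no other cut is $\Theta(\lambda(n^{2/\lambda}-1)/n^2)$ (Theorem 14). On random graphs of average degree $\omega(\log n)$, both the range heuristic and Karger's algorithm succeed with probability at least $n^{-1-o(1)}$ (Corollary 15).

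The idea of the main proof is to condition on $C_0$ having an unusually low score. This disposes of the cuts with at least $\lambda$ edges outside $C_0$. The other cuts may inherit whatever made the score low, which could be a single label. We therefore measure the contribution of each label, and cap it by drawing the labels from a finite random table. We then show that, with constant probability, the contributions lie on $C_0$ in such a way that no competitor inherits too much.

The paper is arranged as follows. Section 2 relates $q$ to a weighted count of the competing cuts and describes their structure. Section 3 solves the problem of placing the contributions. Section 4 treats general scores, and Section 5 treats the range. Section 6 lists what remains open.

## 2. Random contraction and the competing cuts

### 2.1. *A weighted count of cuts*

Let $V_1,V_2$ be the sides of $C_0$. For a nonempty $U\subsetneq V_i$, let $d(U)$ be the number of edges between $U$ and $V_i-U$. Let $b(U)$ be the set of edges of $C_0$ with an end in $U$. Both $U$ and $V_i-U$ define cuts of $G$, so

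$$d(U)\ge\max\{\lambda-|b(U)|,\ |b(U)|\}\ge\lambda/2. \tag{1}$$

For a cut $C\neq C_0$, put $\tau(C)=|C-C_0|/\lambda$. Such a cut splits $V_1$ or $V_2$, so $\tau(C)\ge1/2$. Define

$$Z(x)=\sum_{C\ne C_0}x^{\tau(C)},$$

and let $\varepsilon\in(0,1)$ be the solution of $Z(\varepsilon)=1$. We shall bound $p$ in terms of $\varepsilon$, so we first compare $\varepsilon$ with $q$.

Let each edge outside $C_0$ arrive at an independent exponential time of rate $2/\lambda$. Let $K_t+2$ be the number of components formed by the edges that have arrived by time $t$. When $K_t=k$, at least $(k+2)\lambda/2-\lambda$ edges outside $C_0$ join different components, so $K_t$ decreases at rate at least $k$. Hence, given $K_t$, the variable $K_{t+s}$ is stochastically dominated by $\mathrm{Bin}(K_t,e^{-s})$. This kind of comparison goes back to Lomonosov and Polesskii [14].

Put $T_k=\min\{t:K_t<k\}$, $\mu_k=\mathbb E T_k$, $T=T_1$ and $\mu=\mu_1$. The rate bound gives $\mu-1-\ln k\le\mu_k\le\mu$. Karger's algorithm returns $C_0$ exactly when both sides become connected before an edge of $C_0$ would arrive. Also, $2^{K_t+1}-2$ cuts other than $C_0$ contain no edge that has arrived by time $t$. Thus

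$$q=\mathbb E\,e^{-2T},\qquad Z(e^{-2t})=2\,\mathbb E\,(2^{K_t}-1). \tag{2}$$

The next lemma is an exponential-moment version of an argument of Aldous [1].

**Lemma 1.** *For every integer $k\ge1$ and real $s<k$, we have $\mathbb E\,e^{sT_k}\le(1-s/k)^{-k\mu_k}$.*

**Proof.** Let $h(H)$ be the expected time remaining until $T_k$ when the edge set $H$ has arrived, and let $\Delta_e=h(H)-h(H+e)$. Run the process from $H$ and from $H+e$ with the same arrivals. The numbers of components differ by at most one. When the second process stops, the first has $K_t\le k$ and needs expected further time at most $1/k$. So $0\le\Delta_e\le1/k$.

Before $T_k$, conditioning on the next arrival gives $\sum_e(2/\lambda)\Delta_e=1$. Define $\theta$ by $e^{-\theta/k}=1-s/k$. By convexity, $e^{-\theta\Delta_e}-1\le-s\Delta_e$. Therefore $\exp(st+\theta h)$, stopped at $T_k$, is a supermartingale. Its initial value is $e^{\theta\mu_k}$. $\square$

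**Lemma 2.** *We have $\varepsilon\ge1/(9n^2)$ and, for an absolute constant $c>0$,*

$$c\,q/\ln^4(e/q)\le\varepsilon\le8q.$$

**Proof.** By (2) and binomial domination, $Z(1/(9n^2))\le2((1+1/(3n))^{n-2}-1)<1$. This proves the first claim.

If $e^{-2t}=\varepsilon/4$, then $\Pr\{T>t\}\le Z(\varepsilon/4)\le1/2$. Hence $q\ge\varepsilon/8$.

For the remaining bound, Lemma 1 with $s=-2$ and $k=\lceil\mu\rceil$ gives

$$q\le\mathbb E\,e^{-2T_k}\le e^{-2\mu_k+2\mu_k/k}\le e^4(\mu+1)^2e^{-2\mu}.$$

In particular $\mu+2=O(\ln(e/q))$. Now let $t=\mu+2$ and $r=1/t$. Lemma 1 with $s=rk$ gives

$$\Pr\{K_t\ge k\}\le e^{-rkt}(1-r)^{-k\mu}\le e^{-rk(2-r\mu)}\le e^{-rk}.$$

Running for a further time $\ln(3/r)$, we obtain

$$Z(e^{-2t}r^2/9)\le2\,\mathbb E\bigl((1+r/3)^{K_t}-1\bigr)\le\frac{2r}3\sum_{k\ge1}e^{-2rk/3}\le1.$$

Thus $\varepsilon\ge e^{-2\mu-4}/(9(\mu+2)^2)\ge q/(9e^8(\mu+2)^4)$. $\square$

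### 2.2. *Near cuts*

Call a cut $C\ne C_0$ *near* if $\tau(C)<1$. Since $Z(\varepsilon)=1$, there are at most $1/\varepsilon$ near cuts. A *pattern* of a near cut $C$ is a subset of $C\cap C_0$ of size

$$s(C)=(1-\tau(C))\lambda\le\lambda/2.$$

Let $x$ be a labelling of $C_0$, and let $S\subseteq C_0$. Define $\varphi_S(x)$ as the probability that the labels of $S$, together with $\lambda-|S|$ fresh labels, have a score smaller than $f(x)$. Put

$$\Phi(x)=\frac{\varphi_\emptyset(x)}{\varepsilon}+\sum_{C\text{ near}}\ \min_{S\text{ a pattern of }C}\varphi_S(x).$$

**Lemma 3.** *If $X$ is the random labelling of $C_0$, then $p\ge\mathbb E\max\{1-\Phi(X),0\}$.*

**Proof.** Condition on $X=x$. We may assume that $\varphi_\emptyset(x)\le\varepsilon$. A near cut $C$ with pattern $S$ contains the $\lambda$ edges $S\cup(C-C_0)$. So it beats $C_0$ with probability at most $\varphi_S(x)$.

For the other cuts we use Finner's inequality [5]: if each of a family of independent variables is used by at most $\lambda$ of the events $E_j$, then $\Pr\{\bigcap_jE_j\}\le\prod_j\Pr\{E_j\}^{1/\lambda}$. Suppose $\tau(C)\ge1$, and arrange $C-C_0$ in a circle. If $C$ beats $C_0$, then so does every arc of $\lambda$ edges. This has probability at most

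$$\varphi_\emptyset(x)^{\tau(C)}\le(\varphi_\emptyset(x)/\varepsilon)\,\varepsilon^{\tau(C)}.$$

Summing over all cuts proves the lemma. $\square$

A family of sets is *laminar* if any two members are disjoint or nested. The next lemma uses the extreme sets familiar from connectivity augmentation [15].

**Lemma 4.** *There are laminar families $\mathcal B_1,\mathcal B_2$ on $C_0$ such that every near cut $C$ contains a set $B(C)\in\mathcal B_1\cup\mathcal B_2$ with $|B(C)|\ge s(C)$.*

**Proof.** Call a nonempty $U\subsetneq V_i$ *extreme* if $d(U')>d(U)$ for all nonempty $U'\subsetneq U$. The inequality $d(U-W)+d(W-U)\le d(U)+d(W)$ shows that the extreme sets are laminar. Let $\mathcal B_i$ consist of the sets $b(U)$ with $U$ extreme in $V_i$, together with all singletons.

By (1), a near cut $C$ splits only one side, so it is the boundary of some $U\subsetneq V_i$. Among the nonempty subsets of $U$ that minimize $d$, take a minimal one $U'$. It is extreme, and $b(U')\subseteq C$. By (1), $|b(U')|\ge\lambda-d(U')\ge\lambda-d(U)=s(C)$. $\square$

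For $i=1,2$ we fix a linear order of $C_0$ in which every member of $\mathcal B_i$ is an interval.

## 3. Placing weights on a minimum cut

In this section we place given numbers on the edges of $C_0$, one on each edge, so that every near cut has a light pattern. We first find three well-separated parts of $C_0$.

**Lemma 5.** *Let $\lambda\ge3$ and $0<\eta\le1/6$. There are disjoint sets $R_1,R_2,R_3\subseteq C_0$, each of size $\lceil\eta\lambda/36\rceil$, such that for every $B\in\mathcal B_1\cup\mathcal B_2$:*

(i) *if $|B|\le2\lambda/3$, then $B$ does not meet both $R_1$ and $R_2$;*

(ii) *if $|B|\le(1/2-\eta)\lambda$, then $B$ meets at most one of the three sets.*

**Proof.** For each $i$, partition $C_0$ into the maximal members of $\mathcal B_i$ of size at most $2\lambda/3$. Merge parts as long as this size bound permits. Exactly two parts remain, which we call *coarse*. Do the same with the bound $(1/2-\eta)\lambda$, merging only within a coarse part, to obtain the *fine* parts. A coarse part contains at most three fine parts, since four would have total size greater than $(1-2\eta)\lambda\ge2\lambda/3$.

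A *cell* is the intersection of a fine part for $i=1$ with a fine part for $i=2$. There are at most 36 cells. Discard those of size less than $\eta\lambda/36$.

Form a network whose paths run from a source through a coarse part and one of its fine parts for $i=1$, then through a surviving cell, then through a fine part and its coarse part for $i=2$, to a sink. Give fine parts capacity 1 and coarse parts capacity 2. Sending $1/((1/2-\eta)\lambda)$ units for each surviving element is a feasible flow of value at least $(1-\eta)/(1/2-\eta)>2$. So there is an integral flow of value 3.

This flow gives three cells. For each $i$, they lie in distinct fine parts, and exactly one of their three pairs lies in a common coarse part. Some pair therefore shares a coarse part for neither $i$. Take $R_1,R_2$ inside the cells of this pair, and $R_3$ inside the third cell. $\square$

**Lemma 6.** *Let $\lambda\ge3$, and let $1\ge a_1\ge\dots\ge a_\lambda\ge0$ have sum at most 2. These numbers can be placed on $C_0$ so that every near cut has a pattern $S$ of total weight at most $1+|S|/\lambda$.*

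**Proof.** We place $a_1,a_2,\dots$ in turn. Put $W_j=a_1+\dots+a_j$. For $B\in\mathcal B_1\cup\mathcal B_2$, let $B^\circ$ consist of the last $\min\{|B|,\lfloor\lambda/2\rfloor\}$ edges of $B$ to be filled, and let $\sigma_B=|B^\circ|/\lambda\le1/2$. Define

$$E_j(B)=(\text{weight placed on }B^\circ\text{ in the first }j\text{ steps})-\sigma_BW_j.$$

We shall maintain, for all $B$,

$$E_j(B)\le1-\sigma_B. \tag{3}$$

At the end $B^\circ$ then has weight at most $1+\sigma_B$, so its $s$ lightest edges have weight at most $1+s/\lambda$. Taking $B=B(C)$ and $s=s(C)$ proves the lemma.

Suppose that (3) has held before step $j$. We may assume $a_j>0$. Call $B$ *tight* if it has a free edge and placing $a_j$ there would violate (3) for $B$. All free edges of a tight $B$ lie in $B^\circ$. Let $k$ be the number of edges of $B^\circ$ already filled, and let $E_j$ be the violating value. Summation by parts gives

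$$k+1-\sigma_Bj=\sum_{i\le j}\frac{E_i-E_{i-1}}{a_i}=\frac{E_j}{a_j}-\sum_{i<j}E_i\Bigl(\frac1{a_{i+1}}-\frac1{a_i}\Bigr)>\frac{1-\sigma_B}{a_1}\ge1-\sigma_B.$$

Hence a tight set satisfies

$$k>\sigma_B(j-1). \tag{4}$$

Equivalently, it contains less than a fraction $\sigma_B$ of all the free edges.

*Steps $j\le3$.* Apply Lemma 5 with $\eta=1/(2\lambda)$, so that $R_j=\{e_j\}$, and place $a_j$ on $e_j$. Suppose that a tight $B$ contains $e_j$. By (4), $B^\circ$ also contains an earlier $e_i$.

If $B^\circ=B$, property (i) forces $j=3$ and $k=1$. Then (4) gives $|B|<\lambda/2$, contradicting (ii). If $B^\circ\ne B$, then $e_1\notin B^\circ$, so $j=3$ and $i=2$. Now $\sigma_B=\lfloor\lambda/2\rfloor/\lambda\ge1/3$, and $E_3\le(2/3-\sigma_B)W_3\le1-\sigma_B$. This is again a contradiction.

*Steps $j\ge4$.* Here $a_j\le1/2$. The maximal tight members of $\mathcal B_i$ are disjoint. Let $h$ be their number, and $\sigma\le1$ the sum of their values $\sigma_B$. If $h\le1$, then $\sigma\le1/2$. If $h\ge2$, adding their violated inequalities gives $W_{j-1}+ha_j-\sigma W_j>h-\sigma$, that is,

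$$(1-\sigma)(W_j-1)>(h-1)(1-a_j)\ge1/2.$$

Since $W_j\le2$, again $\sigma\le1/2$. By (4), the tight members of each family cover fewer than half of the free edges. Some free edge therefore lies in no tight set, and we place $a_j$ there. $\square$

We need a *random* placement to succeed with a probability independent of $\lambda$. For this we use a standard maximal inequality.

**Lemma 7.** *Put real numbers $v_1,\dots,v_m$ with mean $\bar v$ in random order. Let $Y_j$ be the sum of the first $j$, minus $j\bar v$. Then $\mathbb E\max_jY_j^2\le16\sum_iv_i^2$.*

**Proof.** For $m\ge2$ we have $\mathbb EY_j^2=\frac{j(m-j)}{m(m-1)}\sum(v_i-\bar v)^2\le\frac12\sum v_i^2$. The sequence $Y_j/(m-j)$ is a martingale. Doob's inequality gives $\mathbb E\max_{j\le m/2}Y_j^2\le8\sum v_i^2$. Reversing the order handles $j>m/2$. $\square$

For $w\in\mathbb R^\lambda$ define $J(w)=\sum_i(w_i-1+e^{-w_i})$. Its terms are nonnegative, and for every real $y$,

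$$y^2\le(2+\max\{y,0\})(y-1+e^{-y}). \tag{5}$$

For $y\le0$ this follows from the exponential series. For $y\ge0$ it says that $(2+y)e^{-y}+y-2\ge0$, which follows by differentiation. Once the $w_i$ have been placed on $C_0$, we write $w(S)$ for their sum over $S$.

**Lemma 8.** *For each $\delta\in(0,1/2)$ there are positive constants $\eta,\ell_0,p_0,L$, depending only on $\delta$, with the following property. If $\lambda\ge2$, we can fix a list of at most $L$ patterns for each near cut so that the following holds. Whenever $\ell\ge\ell_0$ and*

$$\max_iw_i\le\ell,\qquad\sum_iw_i=2\ell,\qquad J(w)\le(2+\eta)\ell,$$

*a uniformly random placement of $w$ is, with probability at least $p_0$, such that every near cut $C$ has a listed pattern $S$ with*

$$w(C_0-S)\ge(1-\delta)\tau(C)\ell. \tag{6}$$

**Proof.** Put $\eta=\delta/16$, $\zeta=\eta^2/768$ and $\ell'=(1+\eta)\ell$. Choose $\lambda_0$ and then $\ell_0$ sufficiently large in terms of $\delta$. Write $\tau=\tau(C)$. Since $\tau\ge1/2$, it suffices to obtain $w(C_0-S)\ge\tau\ell-8\eta\ell$.

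*Case 1: $\lambda<\lambda_0$.* List all patterns. If $\lambda=2$, then $w_1=w_2=\ell$ and every placement works. Otherwise, (5) gives $w_i\ge-\sqrt{6\ell}$, so the positive $w_i$ have sum at most $2\ell'$. Apply Lemma 6 to the numbers $\max\{w_i,0\}/\ell'$. It gives a placement in which every near cut has a pattern with $w(S)\le(2-\tau)\ell'$, and this suffices. That placement has probability at least $1/\lambda_0!$.

*Case 2: $\lambda\ge\lambda_0$.* Take $R_1,R_2,R_3$ from Lemma 5. Their union $R$ has at most $\eta\lambda$ elements. Each near cut gets one pattern $S$. It consists of the first $s(C)$ elements of $B(C)-R$ if there are that many, and otherwise of the first $s(C)$ elements of $B(C)$. Every $S$ is an interval in one of four orders: the two fixed orders, and the same orders with $R$ moved to the end.

If $S$ meets $R$, then $|B(C)|<s(C)+\eta\lambda\le2\lambda/3$. By Lemma 5, $S$ never meets both $R_1$ and $R_2$. Also, $S$ meets two of the sets $R_j$ only if $\tau\le1/2+2\eta$.

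Call $w_i$ *large* if $w_i>\zeta\ell$. The bound on $J(w)$ shows that there are $k\le4/\zeta$ large numbers, with sum $a\le J(w)+k\le2\ell'$. Start with each large number in its own bin, and merge two bins whenever their total is at most $\ell'$. At most three bins remain, since four would total more than $2\ell'$. Number them by decreasing weight. With probability at least $(\eta/72)^{4/\zeta}$, all members of bin $j$ are placed in $R_j$ for $j=1,2,3$. Condition on any such placement of the large numbers.

We claim that the large numbers outside $S$ have sum at least $\tau(a-\ell)-4\eta\ell$. This is trivial if $a\le\ell'$, so let $a>\ell'$. If $S$ meets at most one $R_j$, the sum is at least $a-\ell'$. Otherwise $S$ misses bin 1 or bin 2, so the sum is at least $(a-\ell')/2\ge(\tau-2\eta)(a-\ell')$. The claim follows in both cases.

The remaining numbers are placed uniformly on the other $\lambda-k$ edges. Their sum $2\ell-a$ has absolute value at most $2\ell$. By (5), their squares sum to at most $6\zeta\ell^2$. By Lemma 7, with probability at least $1/2$ all their centred partial sums in all four orders have absolute value at most $\eta\ell$. The fraction of these $\lambda-k$ edges lying outside $S$ differs from $\tau$ by at most $k/(\lambda-k)\le\eta$. So the remaining numbers outside $S$ have sum at least $\tau(2\ell-a)-4\eta\ell$. Adding the claim completes the proof. $\square$

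## 4. General scores

### 4.1. *Conditioning on a low score*

Let $A$ be an event of probability $\alpha>0$ under a product measure $\nu_1\times\dots\times\nu_\lambda$. Let $F_i(x_1,\dots,x_i)$ be its conditional probability given the first $i$ coordinates. Draw $x$ from the product measure conditioned on $A$. Given the earlier coordinates, $x_i$ has density

$$\gamma_i(z)=F_i(x_1,\dots,x_{i-1},z)/F_{i-1}(x_1,\dots,x_{i-1})$$

with respect to $\nu_i$. We call $w_i=\ln\gamma_i(x_i)$ the *contribution* of $x_i$. The product of the $\gamma_i(x_i)$ telescopes, and $\mathbb E\,e^{-w_i}\le1$. Hence

$$\sum_iw_i=\ln(1/\alpha),\qquad\mathbb EJ(w)\le\ln(1/\alpha). \tag{7}$$

The following change of measure is in the spirit of Shearer's entropy lemma [3].

**Lemma 9.** *Let $u_1,\dots,u_\lambda$ be adapted to a filtration. Suppose that, given the past, $u_i$ has density $g_i$ with respect to $\nu_i$. Then for every $y>0$,*

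$$\Pr\Bigl\{u\in A,\ \prod_ig_i(u_i)\le y\Bigr\}\le\alpha y.$$

**Proof.** The sequence $F_i(u_1,\dots,u_i)/\prod_{j\le i}g_j(u_j)$ is a nonnegative supermartingale starting at $\alpha$. Apply Markov's inequality to its last term. $\square$

To break ties, attach an independent uniform number in $(0,1)$ to each label. Compare multisets first by score and then by the sum of these numbers. This refined comparison is still monotone, so Lemma 3 applies to it. A cut that is optimal for it also has the least original score.

### 4.2. *Distributions with a least label*

We begin with a simpler case. Call $z_0$ a *least label* if replacing any label by $z_0$ never increases a score. Suppose that $z_0$ has probability at least $\beta>0$, and give it the tie-breaking number 0. Let

$$\alpha=\varepsilon\exp\bigl(-c_1\sqrt{\ln(e/\varepsilon)}\bigr),\qquad M=\ln(1/\alpha),$$

where $c_1$ is large in terms of $\beta$.

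If all labels on $C_0$ equal $z_0$, then $C_0$ is optimal. So we may assume that this event has probability less than $\alpha$. The refined score of $\lambda$ labels has no other atom. We can therefore choose a threshold such that the set $A$ of $\lambda$-tuples below it has probability exactly $\alpha$.

Draw $x$ conditioned on $A$, and place it on $C_0$ by an independent uniform bijection. The result is distributed as $X$ conditioned on $A$. The function $F_i(x_1,\dots,x_{i-1},z)$ is largest at $z=z_0$, so $\gamma_i\le1/\beta$. By (5) and (7), $\mathbb E\sum w_i^2\le(2+\ln(1/\beta))M$.

For each near cut let $S$ consist of the first $s(C)$ elements of $B(C)$. Apply Lemma 7 to the two fixed orders. It gives an event $\mathcal G$ of probability at least $1/2$ on which, for all near cuts,

$$w(S)\le(1-\tau(C))M+\Delta,\qquad\text{where }\Delta=16\sqrt{(2+\ln(1/\beta))M}.$$

Fix a near cut and the bijection. Let $u_i=x_i$ if $x_i$ is placed in $S$, and let $u_i$ be a fresh label otherwise. The densities are $\gamma_i$ and 1, respectively. If $u$ beats $x$, then $u\in A$. Lemma 9 therefore gives $\mathbb E[\varphi_S\mathbf 1_{\mathcal G}]\le\alpha^{\tau(C)}e^\Delta$. Since $\varphi_\emptyset\le\alpha$ on $A$,

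$$\mathbb E[\Phi\mathbf 1_{\mathcal G}]\le\alpha/\varepsilon+e^\Delta\sqrt{\alpha/\varepsilon}\le1/4$$

by the choice of $c_1$. Lemma 3 gives $p\ge\alpha/4$. Together with Lemma 2, this proves the following.

**Theorem 10.** *For every $\beta>0$ there is a constant $c_\beta$ such that, whenever there is a least label of probability at least $\beta$,*

$$p\ge q\exp\bigl(-c_\beta\sqrt{\ln(e/q)}\bigr).$$

For example, take a network with rational capacities, and give each edge an independent Poisson number of labels with mean proportional to its capacity. Split the edges into equal parallel copies, each receiving a Poisson batch of mean at most 1. This leaves $q$ unchanged. Regard a batch as a single label. The empty batch is then a least label for every score, so Theorem 10 applies with $\beta=1/e$.

### 4.3. *Arbitrary distributions*

We now drop the assumption on the labels. If $\lambda=1$, there are no near cuts and $\varphi_\emptyset(X)$ is uniform in $[0,1]$, so Lemma 3 gives $p\ge\varepsilon/2$.

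Let $\lambda\ge2$. Fix $\delta\in(0,1/2)$, and take the constants and lists of Lemma 8. With $N_0$ large in terms of $\delta$, put

$$N=\max\{N_0,\lceil\varepsilon^{-1/(1-2\delta)}\rceil\},\qquad\ell=\ln N.$$

**(a) The table.** Fill a $\lambda\times N$ table with independent labels. A *transversal* $t\in\{1,\dots,N\}^\lambda$ selects one entry in each row. Generate $X$ by choosing a uniform transversal $t$ and placing its labels on $C_0$ by an independent uniform bijection $\pi$.

Almost surely all transversals have distinct refined scores. Let $A$ consist of the $N^{\lambda-2}$ lowest. Let $Q$ denote probability conditioned on the event $t\in A$, which has probability $N^{-2}$.

Given the table, apply Section 4.1 to $t$, with each $\nu_i$ uniform on $\{1,\dots,N\}$. Every density with respect to $\nu_i$ is at most $N$. Thus

$$w_i\le\ell,\qquad\sum_iw_i=2\ell,\qquad\mathbb E_QJ(w)\le2\ell.$$

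By Markov's inequality, $J(w)\le(2+\eta)\ell$ with $Q$-probability at least $\eta/(2+\eta)$. Under $Q$, the bijection $\pi$ is still uniform and independent of $w$. Let $\mathcal G_1$ be the event that every near cut has a listed pattern satisfying (6). Lemma 8 gives

$$Q(\mathcal G_1)\ge p_0\eta/(2+\eta)=:2p_1.$$

**(b) Competitors inside the table.** Fix a set $S$ that is empty or a listed pattern, and put $\tau=1-|S|/\lambda$. Let $I$ be the set of rows that $\pi$ sends to $S$. Choose a random transversal $u$ as follows. For $i\in I$ let $u_i=t_i$. For $i\notin I$ let $u_i$ be independently uniform among the indices other than $t_i$. Let $\psi_S$ be the probability that $u$ beats $t$, given the table, $t$ and $\pi$. Let $\mathcal H_S$ be the event

$$w(S)\le(2-(1-\delta)\tau)\ell.$$

This is condition (6), and $\mathcal H_\emptyset$ always holds.

Work under $Q$, given the table and $\pi$, and reveal the pairs $(t_i,u_i)$ in order. The conditional density of $u_i$ is

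$$g_i=\gamma_i\quad(i\in I),\qquad g_i=\frac{N-\gamma_i}{N-1}\quad(i\notin I).$$

We show that $\Gamma=\prod_{i\notin I}g_i(u_i)$ is rarely larger than 2. Put $D_i=\int\gamma_i\ln\gamma_i\,d\nu_i\ge0$. This is the conditional mean of $w_i$, so $\mathbb E_Q\sum D_i=2\ell$. Hence the event $\mathcal G_2=\{\sum D_i\le N/2\}$, which does not depend on $S$, fails with $Q$-probability at most $4\ell/N$.

For $y\ge0$ we have $e^{1-y}\le y\ln y-2y+3$. Indeed, the two sides agree to first order at $y=1$, and their second derivatives satisfy $e^{1-y}\le1/y$. So for $i\notin I$, the conditional mean of $g_i(u_i)^{N-2}$ is

$$\int g_i^{N-1}\,d\nu_i\le\int e^{1-\gamma_i}\,d\nu_i\le1+D_i\le e^{D_i}.$$

Each $D_i$ is determined by the past. It follows that $\mathbb E_Q[\Gamma^{N-2}e^{-\sum D_i}]\le1$, and so

$$Q(\{\Gamma>2\}\cap\mathcal G_2)\le e^{N/2}2^{-(N-2)}\le4e^{-N/6}.$$

If $u$ beats $t$, then $u\in A$. Also $\prod_ig_i(u_i)=e^{w(S)}\Gamma$. Lemma 9 with $\alpha=N^{-2}$ now gives

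$$\mathbb E_Q[\psi_S\mathbf 1_{\mathcal H_S\cap\mathcal G_2}]\le2N^{-(1-\delta)\tau}+4e^{-N/6}. \tag{8}$$

**(c) From the table to fresh labels.** We compare $\psi_S$ with $\varphi_S(X)$ by Hoeffding's averaging argument for $U$-statistics [9]. Work under the unconditioned measure, given $X$, $t$ and $\pi$. The unselected entries of the table are then fresh labels.

Order the $N-1$ unselected entries in each row outside $I$. For each $j$, their $j$th entries complete the labels of $S$ to a $\lambda$-tuple. These $N-1$ completions beat $X$ independently, each with probability $\varphi_S(X)$. The fraction that do so, averaged over all choices of the orders, is $\psi_S$. By convexity,

$$\mathbb E\bigl[e^{-(N-1)\psi_S}\bigm|X,t,\pi\bigr]\le\bigl(1-(1-e^{-1})\varphi_S(X)\bigr)^{N-1}\le e^{-(N-1)\varphi_S(X)/2}.$$

Thus, except with probability $N^{-5}$,

$$\varphi_S(X)\le2\psi_S+10\ell/(N-1). \tag{9}$$

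Let $\mathcal G_3$ be the event that (9) holds for the empty set and for all listed patterns. There are at most $1+L/\varepsilon\le1+LN$ such sets. So $\mathcal G_3$ fails with $Q$-probability at most $(1+LN)N^{-3}$.

**(d) Summation.** Let $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$. For large $N_0$ we have $Q(\mathcal G)\ge p_1$. By (8), (9), $1/2\le\tau\le1$ and the choice of $N$,

$$\mathbb E_Q[\varphi_S(X)\mathbf 1_{\mathcal H_S\cap\mathcal G}]\le5N^{-(1-\delta)\tau}\le5N^{-\delta/2}\varepsilon^\tau.$$

On $\mathcal G$, every near cut has a listed pattern $S$ for which $\mathcal H_S$ holds. Since $Z(\varepsilon)=1$, summing over the lists gives

$$\mathbb E_Q[\Phi(X)\mathbf 1_{\mathcal G}]\le5(L+1)N^{-\delta/2}\le p_1/2.$$

By Lemma 3, $p\ge N^{-2}p_1/2=\Omega_\delta(\varepsilon^{2/(1-2\delta)})$. As $\delta$ is arbitrary, Lemma 2 yields our main result.

**Theorem 11.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. For every connected multigraph, every minimum cut $C_0$, every distribution of i.i.d. labels and every score,*

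$$p\ge c_\delta\,q^{2+\delta}.$$

### 4.4. *Tightness*

**Theorem 12.** (a) *For every $\lambda\ge2$ there is a sequence of instances with edge connectivity $\lambda$, labels in $[1,2]$ and the sum as score, such that $q\to0$ and $p=O_\lambda(q^{2-1/\lambda})$. Hence the number 2 in Theorem 11 cannot be lowered.*

(b) *There is a sequence of instances with $\lambda=4$, $n\to\infty$ and $p=O(n^{-5/2})$.*

**Proof.** (a) Take $\lambda$ paths, called legs, starting at a common vertex. Each leg has $m^{\lambda-1}$ links, and each link consists of $\lambda-1$ parallel edges. Join the end of leg $i$ to a new vertex $v$ by one edge $e_i$. Attach $m^\lambda$ further vertices to $v$, each by a bundle of $\lambda$ parallel edges. Let $C_0=\{e_1,\dots,e_\lambda\}$.

Any other cut contains a bundle, or two links, or one link and some $e_i$. So $C_0$ is minimum. We have

$$Z(x)=2\bigl((1+x^{1-1/\lambda})^{\lambda m^{\lambda-1}}(1+x)^{m^\lambda}-1\bigr).$$

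Hence $\varepsilon=\Theta_\lambda(m^{-\lambda})$. By Lemma 2, $q=\Omega_\lambda(m^{-\lambda})$ and $q\to0$ as $m\to\infty$.

Give edge $e$ the label $2-\exp(-Ky_e)$, with $y_e$ uniform in $[0,1]$. For fixed $m$, let $K\to\infty$. In the limit, the comparison of two cuts of equal size is won by the cut containing the smallest $y$ in their symmetric difference.

Suppose that $C_0$ wins all these comparisons, and let $e_i$ carry its smallest $y$. Then $y_{e_i}$ is smaller than every $y$ on the bundles. Also, $e_i$ forms a minimum cut with each link of leg $i$. So the smallest $y$ on $C_0-e_i$ is smaller than every $y$ on that leg. For fixed $i$ these two events are independent. Therefore

$$\limsup_{K\to\infty}p\le\frac{\lambda}{(\lambda m^\lambda+1)(m^{\lambda-1}+1)}<m^{-(2\lambda-1)}.$$

(b) Take two paths of $h$ links, each link consisting of two parallel edges. Let $C_0$ consist of four edges joining both ends of one path to both ends of the other. The edge connectivity is 4. Each link forms a minimum cut with the two edges of $C_0$ at either end of its path.

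Let the labels $(y,z)$ be uniform in $[0,1]^2$, and let $f(M)=|M|+g(M)$. Here $g(M)=0$ unless $|M|=4$. In that case $g(M)$ is $1-\xi$ times the smallest $y$, plus $\xi$ times the largest $z$ among the other three labels, with ties in $y$ resolved by $z$. Since $0\le g\le1$, this is a score.

Let $\xi\to0$. In the limit, $C_0$ wins only if one of its edges $e$ has the smallest $y$ in the whole graph. This has probability $1/(h+1)$. Let $r$ be the largest $z$ on $C_0-e$. One of the two edges of $C_0$ adjacent to $e$ has $z<r$. Together with $e$, it forms a minimum cut with every link of one path. So each of those $h$ links must contain an edge with $z\ge r$. This has probability $\int_0^13r^2(1-r^2)^h\,dr=O(h^{-3/2})$. $\square$

## 5. Minimum range cuts

In this section the labels are uniform in $[0,1]$ and the score is the range. By Lemma 1 of [4], the range of $s\ge1$ labels is at most $r$ with probability

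$$G_s(r)=r^s\bigl(1+s(1-r)/r\bigr).$$

### 5.1. *The cut of least range*

**Theorem 13.** *For the range of uniform labels, $p\ge\varepsilon/288$. In particular, $p=\Omega(n^{-2})$ and $p=\Omega(q/\ln^4(e/q))$.*

**Proof.** If $\lambda=1$, then $C_0$ has range zero and $p=1$. Otherwise choose $r$ such that $\alpha:=G_\lambda(r)=\varepsilon/144$. Write $\alpha=r^\lambda\Lambda$, where $\Lambda=1+\lambda(1-r)/r$.

Consider windows $[a,a+r]\subseteq[0,1]$, with $a$ ranging over an interval of length $b$. The probability that one of them contains $j$ fresh labels is

$$r^j+jr^{j-1}b. \tag{10}$$

Indeed, either the leftmost window contains them, or the first window that does so has a label at its right end.

Fix a pattern $S$ of size $s=\sigma\lambda$, and put $j=\lambda-s=\tau\lambda$. Condition on the labels of $S$ having range at most $r$. Let $b\le\min\{r,1-r\}$ be the length of the set of those $a$ whose window contains them. For $0\le y\le\min\{r,1-r\}$, formula (10) for windows of length $r-y$ gives

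$$\Pr\{b\ge y\}=\frac{(r-y)^s+s(r-y)^{s-1}(1-r-y)}{G_s(r)}\le(1-y/r)^{s-1}.$$

Hence $\mathbb E(b/r)^2\le2/s^2$. It follows that $\mathbb E(1+jb/r)^2\le\kappa^2$, where $\kappa=\min\{\Lambda,\sqrt2/\sigma\}$.

By (10), the probability that two independent completions of $S$ to $\lambda$ labels both have range at most $r$ is at most

$$G_s(r)r^{2j}\kappa^2\le r^{\lambda+j}(1+\sigma\Lambda)\kappa^2\le(1+\sqrt2)\,\alpha r^j\kappa\le5\alpha^{1+\tau}.$$

The last step uses $\kappa\le\Lambda^\tau(\sqrt2/\sigma)^\sigma\le2\Lambda^\tau$.

Given that $C_0$ has range at most $r$, we thus have $\mathbb E\varphi_S\le5\alpha^\tau$ and $\varphi_\emptyset\le\alpha$. The conditional mean of $\Phi$ is at most $1/144+5/12<1/2$. Lemma 3 gives $p\ge\alpha/2$, and Lemma 2 gives the rest. $\square$

On a simple cycle, symmetry gives $p=2/(n(n-1))$. So the order $n^{-2}$ is optimal.

### 5.2. *All critical cuts*

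The algorithm of [13] generates, for each edge $e$ of the minimum spanning tree, the shortest interval starting at the label of $e$ that contains all labels of some cut. These intervals give the upper-critical cuts. Let $p^*$ be the probability that the interval spanned by the labels of $C_0$ contains no other cut. On this event the interval is one of those generated, and deleting its edges leaves exactly the components $V_1$ and $V_2$. So inspecting all upper-critical cuts finds $C_0$ with probability at least $p^*$.

**Theorem 14.** *For every graph and every minimum cut,*

$$p^*=\Omega\bigl(q\ln(e/q)\bigr)\qquad\text{and}\qquad p^*\ge\frac{1+\lambda(n^{2/\lambda}-1)}{e\,n^2}.$$

*For even $\lambda$, the second bound is attained up to an absolute constant.*

**Proof.** Given that $C_0$ has range $r=e^{-2t/\lambda}$, the edges outside its interval are distributed as those that have arrived by time $t$ in Section 2.1. Therefore

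$$p^*=\mathbb E\,G_\lambda(e^{-2T/\lambda})=\mathbb E\bigl[e^{-2T}(1+\lambda(e^{2T/\lambda}-1))\bigr]\ge\mathbb E\bigl[e^{-2T}(1+2T)\bigr]. \tag{11}$$

Jensen's inequality gives $q\ge e^{-2\mu}$, so $\ln(e/q)\le1+2\mu$. If $\mu$ is bounded, the first claim follows from $p^*\ge q$. For large $\mu$, Lemma 1 with $k=12$ and $s=-12$ gives

$$\Pr\{T\le\mu/2\}\le e^{6\mu}2^{-12\mu_{12}}=O(e^{-2.3\mu})\le q/2.$$

Then (2) and (11) give $p^*\ge(1+\mu)q/2$, which proves the first claim.

The second claim follows from (11), since $\Pr\{T\le\ln n\}\ge(1-1/n)^{n-2}\ge1/e$. Conversely, splitting the expectation at $T=\ln n$ gives

$$p^*\le(q+n^{-2})\bigl(1+\lambda(n^{2/\lambda}-1)\bigr).$$

On a cycle with $\lambda/2$ copies of each edge, $q=2/(n(n-1))$. $\square$

Thus the worst-case gain over Karger's bound is of order $n$ when $\lambda=2$, and is never less than order $\log n$.

### 5.3. *Random graphs*

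**Corollary 15.** *Let $G$ be a random graph with edge probability $\rho$, where $n\rho/\ln n\to\infty$. With probability tending to 1, every minimum cut satisfies $q\ge n^{-1-o(1)}$, and $p\ge n^{-1-o(1)}$ for the range of uniform labels.*

**Proof.** By Chernoff's inequality and a union bound, with probability tending to 1 every cut with sides of sizes $k$ and $n-k$ has $(1\pm o(1))\rho k(n-k)$ edges. Then $C_0$ isolates a vertex $v$. A bipartition of $V-v$ whose smaller side has size $k$ gives two cuts, each with $\tau\ge(1-o(1))k(1-k/n)$.

Fix $\delta\in(0,1)$. Separating the terms with $k\le\delta n/4$, we get

$$Z(n^{-1-\delta})\le2\sum_{k\ge1}n^{-\delta k/3}+2^nn^{-\delta n/9}=o(1).$$

So $\varepsilon\ge n^{-1-\delta}$. Apply Lemma 2 and Theorem 13. $\square$

## 6. Conclusion

We compared every monotone score of i.i.d. edge labels with random contraction, graph by graph. A minimum cut has the least score with probability at least $q^{2+o(1)}$ as $q\to0$, and the exponent 2 is optimal. When a least label has probability bounded away from zero, the bound becomes $q^{1+o(1)}$. This gives a general justification, for global minimum cuts, of the idea in [4] of replacing the size of a cut by a statistic of random weights. These results concern success probabilities and do not give a faster minimum cut algorithm.

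Several problems remain. In terms of $n$ alone, our results place the worst exponent over all scores between $5/2$ and $4$, and we have not determined it. We also do not know whether $\delta$ can be removed from Theorem 11.

Finally, our proofs use the structure of global minimum cuts through (1). For $s$–$t$ cuts, random contraction can already have exponentially small success probability [10], so no bound polynomial in $1/n$ can be expected for all scores. Minimum $k$-cuts and shortest cycles, for which contraction or deletion does work [6, 7], are natural next cases.
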